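# Tracking Arbitrary Drift By Voting Among Disagreement Minimizers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the problem of tracking a concept when nothing is known about how it moves. The target, and the distribution of the examples, may creep, oscillate, rest or jump, under the control of an adversary who sees all earlier examples.

For every class of VC-dimension $d$ we give one algorithm whose probability of a mistake on each trial is at most a universal constant times the expectation of
$$\min_m\left(\frac dm+\text{the amount of change during the last $m$ trials}\right).$$
The minimum is taken in hindsight, after the adversary has made its choices. The algorithm is given no drift rate, accuracy or window length, and its bound has no logarithmic factor. For every class with $d\ge2$ and every prescribed bound on the change, this is within a constant factor of what can be achieved by an algorithm that is told that bound in advance.

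The algorithm accesses the class only through the subroutine of Helmbold and Long, which minimizes disagreements with a sample. The main step is a third-moment inequality. It shows that the majority vote of arbitrary disagreement minimizers, one for each prefix of a sample, is an optimal PAC learner, and remains so when the sample is adaptively corrupted. We also obtain a polynomial-time version, and an extension to learning problems without uniform convergence.

## 1 Introduction

The villagers in Aesop's fable go wrong in two ways. They run to the pasture when there is no wolf, and they stay home when there is one. A learner in a changing world runs both risks. If it abandons its hypothesis after a few surprises, it throws away a long and valuable history. If it waits until it is sure, it goes on using a hypothesis that is out of date. A learner that knows how fast the world changes can strike the balance in advance. We ask how much is lost by a learner that does not know, and we show that the loss is only a constant factor.

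More formally, let $\mathcal H$ be a class of $\{0,1\}$-valued functions on a set $X$, with VC-dimension $d$. In the model of Helmbold and Long (1994), the learner must predict $f_t(x_t)$ on trial $t$, where $x_t$ is drawn from a fixed distribution $D$. The targets $f_t\in\mathcal H$ are chosen ahead of time, and consecutive targets differ with probability at most $\Delta$. They showed that minimizing disagreements over a window of suitable length gives mistake probability $\epsilon$ when $\Delta\le c\epsilon^2/(d\ln\frac1\epsilon)$. They asked whether the logarithm is needed, and whether something better than a single window is possible.

We place no bound on the speed of the target. We also let the distribution change, let the labels be noisy, and let the adversary react to the examples. Write $\eta[t-m,t]$ for the amount of change during trials $t-m,\dots,t$. The definition is in Section 2. In the model just described, it is the largest probability of disagreement between two targets in that interval. The last $m$ examples should allow an error of about $d/m+\eta[t-m,t]$, so the natural benchmark is
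$$\min_{1\le m<t}\left(\frac dm+\eta[t-m,t]\right).\tag{1.1}$$
This is $O(d/t+\sqrt{d\Delta})$ for a target moving at rate $\Delta$. It is at most $d/\tau$ for a target that has been at rest for $\tau$ trials. It is $O(d/t+r)$ for a target that moves arbitrarily fast inside a set of diameter $r$.

We prove the following.

- One algorithm has mistake probability at most a constant times the expectation of (1.1), on every trial and against every adversary (Theorem 7). It tolerates drift rates up to $c\epsilon^2/d$ for all $\epsilon$ at once (Corollary 8).
- The majority vote of disagreement minimizers on the prefixes of a sample has optimal error, whatever rule is used to break ties (Theorem 4 and Corollary 5).
- For properly PAC learnable classes, a polynomial-time version tolerates drift rates up to $c\epsilon^2/d^2$ (Corollary 9).
- The bound (1.1) can be achieved in any prediction problem whose stationary sample complexity is $O((d+\ln\frac1\delta)/\epsilon)$ (Theorem 10).
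- The bound is optimal for every class with $d\geq 2$ and every profile of change (Theorem 11), and two natural strengthenings of it are false (Theorem 12).

Two separate sources of logarithms have to be avoided. The first is that a disagreement minimizer can have error of order $(d/m)\ln(m/d)$ even when the target is stationary (Auer and Ortner, 2007). However, once a region has been misclassified, fresh examples fall into it, and later minimizers must get most of it right. We show that the number of prefixes whose minimizer misclassifies a random point has third moment $O(dm^2)$. Their majority therefore has error $O(d/m)$. The argument only looks forward in time, which is why an adaptive adversary does no harm.

The second source is the union bound over window lengths. We cut the past into blocks that shrink geometrically toward the present, and pass one hypothesis through them, from the oldest block to the newest. The hypothesis is replaced only when it does badly on a block. We charge the cost of each false alarm either to a new record in the amount of drift, or to a small fraction of the quantity being bounded.

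Long (1999) removed the logarithm from the bound of Helmbold and Long, and also allowed the distribution to drift, as in the model of Bartlett (1992). His algorithm is based on the one-inclusion graph. It uses a window tuned to $\epsilon$, and the drift is fixed in advance. Thus the rate $\epsilon^2/d$ is already known for an oblivious adversary moving at a known speed. Adversaries that see the earlier examples were studied by Kuh, Petsche and Rivest (1991).

The closest earlier result is that of Hanneke, Kanade and Yang (2015). They consider a fixed distribution and a fixed sequence of targets with unknown step sizes $\Delta_j$. With probability $1-\delta$, their algorithm has error
$$O\left(\min_m\ \frac1m\sum_{i=t-m}^{t-1}\sum_{j=i+1}^t\Delta_j+\frac{d\,\mathrm{Log}(m/d)+\mathrm{Log}(1/\delta)}m\right),$$
where $\mathrm{Log}\,x=\max\{1,\ln x\}$. In their setting, (1.1) is at most twice this minimum with both logarithms deleted. Our bound also measures displacement instead of path length, and it allows adaptive drift of the distribution. Mazzetto and Upfal (2023) adapt to unknown distribution drift in the agnostic setting, with a statistical term of order at least $\sqrt{d/m}$. Ma, Cao, Diakonikolas and Diakonikolas (2026) study efficient tracking of halfspaces with Massart noise.

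The use of majority votes to remove logarithms goes back to Simon (2015) and Hanneke (2016). From them we take the idea of applying uniform convergence inside the error region of an earlier hypothesis. Other optimal votes, for independent samples, were found by Larsen (2023) and by Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024). Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023) vote over prefixes, as we do, but their voters must already have an optimal leave-one-out bound. Ours need not. Retraining when the error rate rises is a familiar heuristic (Gama, Medas, Castillo and Rodrigues, 2004).

The conclusions describe what remains open.

## 2 Notation and Mathematical Preliminaries

To avoid questions of measurability, we take $X$ to be countable. The class $\mathcal H$ has VC-dimension $d\ge1$. The symbols $c,c',C,\kappa$ denote positive universal constants. For a real random variable $Y$ we write $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. Total variation distance is denoted by $\mathrm{TV}$.

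On trial $s$, an adversary chooses a distribution $P_s$ on $X\times\{0,1\}$, and an example $z_s=(x_s,y_s)$ is drawn from it. The learner sees $x_s$, predicts, and then sees $y_s$. The choice of $P_s$ may depend on everything that has happened earlier. Formally, there is a filtration $(\mathcal F_s)$ such that $z_s$ is $\mathcal F_s$-measurable and $P_s$ is its conditional distribution given $\mathcal F_{s-1}$.

For any $h:X\to\{0,1\}$, let $\mathbf{er}_s(h)=P_s\{(x,y):h(x)\ne y\}$. For $a\le b$, define
$$\eta[a,b]=\max_{a\le s,s'\le b}\mathrm{TV}(P_s,P_{s'})+\max_{a\le s\le b}\ \inf_{h\in\mathcal H}\mathbf{er}_s(h).\tag{2.1}$$
We call the adversary *noise-free* if the second term is always zero. Note that $\eta[a,b]$ is $\mathcal F_{b-1}$-measurable and can only increase when the interval is enlarged. Also, for every $h$,
$$|\mathbf{er}_s(h)-\mathbf{er}_{s'}(h)|\le\eta[a,b]\qquad(a\le s,s'\le b).\tag{2.2}$$

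For $k\ge1$, a *$k$-minimizer* is a procedure which, given a sample, returns a member of $\mathcal H$ having at most $k$ times the minimum number of disagreements with it. Exact minimization is the case $k=1$. Until Section 5, minimizers are deterministic.

We use two standard tools. The first is the martingale form of the Chernoff bounds.

**Lemma 1:** *Let $Y_1,\dots,Y_m$ be $\{0,1\}$-valued and adapted to a filtration. Let $Y=\sum_sY_s$, and let $\mu$ be the sum of the conditional probabilities, given the past, that $Y_s=1$. Then for $z\ge0$,*
$$\mathbf{Pr}(Y>2\mu+z)\le e^{-z},\qquad\mathbf{Pr}(\mu>2Y+2z)\le e^{-z}.\tag{2.3}$$
*If $\mu\le\mu_0$ always and $y\ge\mu_0>0$, then*
$$\mathbf{Pr}(Y\ge y)\le(e\mu_0/y)^y.\tag{2.4}$$

**Proof:** Conditioning on one step at a time gives $\mathbf E\exp(\lambda Y-(e^\lambda-1)\mu)\le1$ for every real $\lambda$. Apply Markov's inequality with $\lambda=1$, $\lambda=-1$ and $\lambda=\ln(y/\mu_0)$. □

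The second is uniform convergence with a weight function.

**Lemma 2:** *Let $\mathcal E$ be a class of $\{0,1\}$-valued functions of VC-dimension at most $d$. Let $w:X\to[0,W]$, and let $x_1,\dots,x_m$ be drawn independently from $D$. Put*
$$Z=\sup_{e\in\mathcal E}\left|\int we\,dD-\frac1m\sum_{s=1}^mw(x_s)e(x_s)\right|.$$
*Then for all $p\ge1$,*
$$\|Z\|_p\le\kappa\left(\sqrt{\frac{d+p}m\int w^2\,dD}+\frac{Wp}m\right).\tag{2.5}$$

**Proof:** Write $\sigma^2=\int w^2\,dD$. For any distribution $Q$, covering $\{we:e\in\mathcal E\}$ in $L_2(Q)$ at radius $r\|w\|_{L_2(Q)}$ amounts to covering $\mathcal E$ at radius $r$ under the distribution proportional to $w^2Q$. For $r\le 1$ this takes at most $(2/r)^{cd}$ balls. The maximal inequality for uniform entropy therefore gives $\mathbf EZ\le c'\sigma\sqrt{d/m}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

By Talagrand's inequality (see Bousquet, 2002), $Z\le2\mathbf EZ+c(\sigma\sqrt{z/m}+Wz/m)$ with probability at least $1-e^{-z}$. Integrating this tail gives (2.5). □

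## 3 Voting among past hypotheses

In this section we analyze the following rule, which we call Vote. Given examples $z_1,\dots,z_m$, apply a $k$-minimizer to each prefix $z_1,\dots,z_l$, obtaining a hypothesis $h_l$. Return the pointwise majority of $h_1,\dots,h_m$, breaking ties arbitrarily.

The next lemma is the heart of the analysis. In the application, $e_l$ will be the indicator of the region that $h_l$ misclassifies.

**Lemma 3:** *Let $\mathcal E$ have VC-dimension at most $d$, and let $(\mathcal G_l)$ be a filtration. Suppose that for $l=1,\dots,m$,*

- *$x_l$ is $\mathcal G_l$-measurable, and its conditional distribution given $\mathcal G_{l-1}$ is $D$, and*
- *$e_l\in\mathcal E\cup\{0\}$ is $\mathcal G_l$-measurable, and $\sum_{s\le l}e_l(x_s)\le v$ for a fixed number $v$.*

*Then for all $p\ge1$,*
$$\left\|\int\Big(\sum_{l=1}^me_l\Big)^3dD\right\|_p\le C(d+v+p)\,m^2.\tag{3.1}$$

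**Proof:** All integrals are with respect to $D$. For an interval $I\subseteq\{1,\dots,m\}$, let $N_I=\sum_{i\in I}e_i$. Let $A$ be the least number such that
$$\Big\|\int N_I^3\Big\|_p\le A|I|^2\quad\text{for every interval }I.\tag{3.2}$$
Clearly $A\le m$. We will bound $A$ in terms of $\sqrt A$.

Fix an interval $I$ of length $r$. For $l\in I$, let $S_l=\sum_{i\in I,\,i\le l}e_i$. Since $y^3-(y-1)^3\le3y^2$ for $y\ge1$,
$$N_I^3\le3\sum_{l\in I}e_lS_l^2.\tag{3.3}$$
Fix $l\in I$, and split $S_l$ according to age:
$$S_l=e_l+\sum_{j\ge 0:\,2^j<r}M_j,\qquad M_j=\sum_{i\in I:\ 2^j\le l-i<2^{j+1}}e_i.$$

Consider a $j$ for which the sum defining $M_j$ is not empty. Then $0\le M_j\le2^j$, and $M_j$ is $\mathcal G_{l-2^j}$-measurable. Given $\mathcal G_{l-2^j}$, the $2^j$ points $x_{l-2^j+1},\dots,x_l$ are independent draws from $D$. Let $Z_j$ be the deviation in Lemma 2 for these points and the weight $w=M_j^2$. The function $e_l$ is nonzero on at most $v$ of the points, so
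$$\int e_lM_j^2\le\frac{4^jv}{2^j}+Z_j.\tag{3.4}$$
Apply Lemma 2 conditionally, with $W=4^j$, and use $M_j^4\le2^jM_j^3$. This gives
$$\mathbf E(Z_j^p\mid\mathcal G_{l-2^j})^{1/p}\le\kappa\left(\sqrt{(d+p)\int M_j^3}+2^jp\right).$$
Now $M_j$ is a sum over an interval of length at most $2^j$. Hence (3.2) gives
$$\Big\|\Big(\int M_j^3\Big)^{1/2}\Big\|_p\le\Big\|\int M_j^3\Big\|_p^{1/2}\le2^j\sqrt A.$$
Substituting into (3.4), we obtain
$$\Big\|\int e_lM_j^2\Big\|_p\le2^j\beta,\qquad\text{where }\beta=v+\kappa p+\kappa\sqrt{(d+p)A}.\tag{3.5}$$

By the triangle inequality in $L_2(e_l\,dD)$,
$$\Big(\int e_lS_l^2\Big)^{1/2}\le1+\sum_j\Big(\int e_lM_j^2\Big)^{1/2}.$$
Taking $\|\cdot\|_{2p}$ of both sides and using (3.5),
$$\Big\|\int e_lS_l^2\Big\|_p^{1/2}\le1+\sum_{j\ge 0:\,2^j<r}\sqrt{2^j\beta}\le1+3.5\sqrt{r\beta}.$$
Thus $\|\int e_lS_l^2\|_p\le2+25r\beta$. By (3.3), $\|\int N_I^3\|_p\le(6+75\beta)r^2$.

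Since $I$ was arbitrary,
$$A\le6+75v+75\kappa p+75\kappa\sqrt{(d+p)A}.$$
The last term is at most $A/2+(75\kappa)^2(d+p)/2$. Rearranging gives $A\le C(d+v+p)$. □

We now apply the lemma to drifting data.

**Theorem 4:** *Let $g$ be the output of Vote on trials $a,\dots,a+m-1$. Fix $\theta>0$ and $0<\delta\le1/2$, and put*
$$q=\min\{6\theta m/\delta,\ 6\theta m+\ln(2/\delta)\}.$$
*Conditionally on $\mathcal F_{a-1}$, the probability that both $\eta[a,a+m]\le\theta$ and*
$$\mathbf{er}_{a+m}(g)>C\left(\theta+\frac{d+kq+\ln(1/\delta)}m\right)\tag{3.6}$$
*is at most $\delta$.*

**Proof:** Condition on $\mathcal F_{a-1}$, and renumber the trials so that $a=1$. Then $P_1$ is fixed. Let $E$ be the event that $\eta[1,m+1]\le\theta$. Unless $E$ is empty, there is an $f\in\mathcal H$ with $\mathbf{er}_1(f)\le2\theta$. Let $D$ be the marginal of $P_1$ on $X$, and let $P^\circ$ be the distribution of $(x,f(x))$ for $x$ drawn from $D$. Then $\mathrm{TV}(P_1,P^\circ)\le2\theta$.

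We couple the examples to a clean sample. On trial $s$, take a maximal coupling of $P_s$ and $P^\circ$. Using fresh randomness, draw $z_s'=(x_s',f(x_s'))$ from the conditional distribution of the second coordinate given that the first is $z_s$. Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $z_1',\dots,z_s'$.

The fresh randomness is independent of the original process, so $z_s$ still has distribution $P_s$ given $\mathcal G_{s-1}$. Consequently $x_s'$ has distribution $D$ given $\mathcal G_{s-1}$, and
$$\mathbf{Pr}(z_s\ne z_s'\mid\mathcal G_{s-1})=\mathrm{TV}(P_s,P^\circ).$$

Call trial $s$ *corrupted* if $z_s\ne z_s'$. Count the corrupted trials for which $\mathrm{TV}(P_s,P_1)\le\theta$. On $E$, this counts all the corrupted trials. The conditional probabilities for this count sum to at most $3\theta m$. By Markov's inequality or by (2.3), according to which term defines $q$,
$$\mathbf{Pr}(E\text{ and more than $q$ trials are corrupted})\le\delta/2.\tag{3.7}$$

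Let $e_l$ be the indicator of $\{h_l\ne f\}$ if $h_l(x_s')\neq f(x_s')$ for at most $(k+1)q$ indices $s\le l$. Otherwise let $e_l=0$. The indicators of the sets $\{h\ne f\}$, for $h\in\mathcal H$, form a class of VC-dimension $d$. So Lemma 3 applies with $v=(k+1)q$ and $p=\ln(2/\delta)$. By Markov's inequality for the $p$th moment, with probability at least $1-\delta/2$,
$$\int\Big(\sum_le_l\Big)^3dD\le c\,(d+kq+\ln(1/\delta))\,m^2.\tag{3.8}$$

Suppose that $E$ and (3.8) hold, and that at most $q$ trials are corrupted. Then $f$ has at most $q$ disagreements with each prefix, so $h_l$ has at most $kq$. Hence $h_l$ differs from $f$ on at most $(k+1)q$ of the clean points in its prefix. It follows that every $e_l$ is the indicator of $\{h_l\ne f\}$.

Wherever $g\ne f$, we therefore have $\sum_le_l\ge m/2$. So
$$D\{g\ne f\}\le\frac8{m^3}\int\Big(\sum_le_l\Big)^3dD.$$
Finally, $\mathbf{er}_{m+1}(g)\le D\{g\ne f\}+3\theta$ on $E$. Together with (3.7) and (3.8), this proves the theorem. □

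Taking a stationary target, $k=1$ and $\theta=1/m$, we get the following.

**Corollary 5:** *Suppose that $m$ independent examples from a fixed distribution are labeled by a fixed member of $\mathcal H$. Apply any consistent rule with values in $\mathcal H$ to each prefix. With probability at least $1-\delta$, the majority of the resulting hypotheses has error $O((d+\ln(1/\delta))/m)$.*

## 4 Tracking without knowing the drift

The tracking algorithm is shown in Figure 4.1. It uses a universal constant $K\ge24$, which is fixed in Lemma 6.

```
Algorithm Track   (prediction on trial t ≥ 2)
Inputs:
    the examples of trials 1, ..., t-1;
    the point x_t;
    d = VCdim(H).
Uses:
    a k-minimizer for H.

let n be largest with 1 + 64 + ... + 64^(n-1) ≤ t-1;
cut the most recent examples into consecutive blocks B_1, ..., B_n,
    oldest first, where B_i has 64^(n-i) examples;
let g_0 be the constant function 0;
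for i := 1 to n do
    if g_(i-1) disagrees with at least Kd examples of B_i
        then g_i := Vote(B_i);         (an "alarm" at stage i)
        else g_i := g_(i-1);
end for;
predict g_n(x_t);
```

Figure 4.1: Algorithm Track

Fix $t$. Let $m_i=64^{n-i}$, let $t_i$ be the first trial of $B_i$, and let $t_{n+1}=t$. Define
$$u_i=d\cdot64^{i-n},\qquad V_i=\mathbf{er}_{t_{i+1}}(g_i),\qquad\omega_{a,i}=k\,\eta[t_a,t_{i+1}]\quad(a\le i).$$
Thus $u_i=d/m_i$ is the accuracy that block $i$ can support. The number $V_i$ is the error after stage $i$, and $\omega_{a,i}$ measures the change during stages $a$ through $i$. Both $V_i$ and $\omega_{a,i}$ are measurable with respect to $\mathcal A_i=\mathcal F_{t_{i+1}-1}$.

We first show that a calm block usually leaves a good hypothesis, whatever came before it.

**Lemma 6:** *If $K$ is a large enough universal constant, then for every $i$,*
$$\mathbf{Pr}(\omega_{i,i}\le u_i\text{ and }V_i>3Ku_i\mid\mathcal A_{i-1})\le\frac1{256}.\tag{4.1}$$

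**Proof:** Suppose that the event occurs without an alarm. By (2.2), $g_{i-1}$ has error at least $(3K-1)u_i$ on every trial of $B_i$. Its conditional probabilities of disagreement thus sum to at least $(3K-1)d$, while it has fewer than $Kd$ disagreements. By (2.3), this has probability at most $e^{-(K-1)/2}\le1/1024$.

If the event occurs with an alarm, then Vote($B_i$) has error greater than $3Ku_i$ on trial $t_{i+1}$. Apply Theorem 4 with $\theta=u_i/k$ and $\delta=1/512$. Then $kq\le3072d$, so the right side of (3.6) is at most a universal constant times $u_i$. For large $K$, this case has probability at most $1/512$. □

We now come to the main result.

**Theorem 7:** *There is a universal constant $C$ such that for every class $\mathcal H$, every $k$-minimizer, every adversary and every $t\ge2$, Algorithm Track satisfies*
$$\mathbf{Pr}(\text{mistake on trial }t)\le C\,\mathbf E\left[\min_{1\le m<t}\left(\frac dm+k\,\eta[t-m,t]\right)\right].\tag{4.2}$$

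The best window in (4.2) is random, and its starting point need not be a stopping time. For instance, the adversary can wait until a false alarm is nearly complete and only then disturb the target. So we cannot fix the best window and condition on it.

**Proof:** Let $R$ be the minimum inside the expectation. We begin with two facts about $R$:
$$u_1\le128R,\qquad\min\{\omega_{a,i},u_a\}\le2R\quad(1\le a\le i\le n).\tag{4.3}$$
The first holds because $t-1<128m_1$, by the choice of $n$. For the second, let $m$ attain the minimum. If $m\ge t-t_a$, then $\omega_{a,i}\le k\eta[t-m,t]\le R$. Otherwise $m<t-t_a<2m_a$, and so $u_a\le2d/m\le2R$.

*Anchors.* For $1\le a\le i$, call $a$ an *anchor at stage $i$* if

1. $\omega_{a,i}\le u_a$,
2. $V_a\le3Ku_a$, and
3. there is no alarm at stages $a+1,\dots,i$.

Let $\alpha_i$ be the least anchor at stage $i$, or $i+1$ if there is none. In particular, $\alpha_0=1$. The variable $\alpha_i$ is $\mathcal A_i$-measurable. An anchor $a<i$ at stage $i$ is also an anchor at stage $i-1$, so $\alpha_0\le\alpha_1\le\dots\le\alpha_n$.

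If $\alpha_i\le i$, the hypothesis does not change between stages $\alpha_i$ and $i$. By (2.2),
$$V_j\le(3K+1)u_{\alpha_i}\qquad(\alpha_i\le j\le i).\tag{4.4}$$
Put $U=u_{\alpha_n}$. If $\alpha_n=n+1$, then $U\ge1$. So in all cases $V_n\le4KU$. The probability of a mistake is $\mathbf EV_n$, and it remains to bound $\mathbf EU$.

Call stage $i$ *unlucky*, and denote this event by $L_i$, if $\omega_{i,i}\le u_i$ and one of the following holds:

- $\alpha_{i-1}=i$ and $V_i>3Ku_i$, or
- $\alpha_{i-1}<i$ and there is an alarm at stage $i$.

*Step 1: unless a stage is unlucky, only drift can move the anchor.* Suppose that $\alpha_i>\alpha_{i-1}$ and that stage $i$ is not unlucky. We claim that $u_{\alpha_i}\le128R$.

Let $a=\alpha_i-1$. Then $\alpha_{i-1}\le a\le i$, and $a$ is not an anchor at stage $i$. We must show that $u_a\le2R$. If $\omega_{i,i}>u_i$, then $u_a\le u_i\le2R$ by (4.3). So assume that $\omega_{i,i}\le u_i$.

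If $\alpha_{i-1}=i$, then $V_i\le3Ku_i$, because the stage is not unlucky. This would make $a=i$ an anchor. Hence $\alpha_{i-1}<i$, and there is no alarm at stage $i$. Condition 3 therefore holds for $a$.

Condition 2 also holds for $a$. This is immediate if $a=\alpha_{i-1}$, and it follows from (4.4) if $\alpha_{i-1}<a<i$. If $a=i$, then
$$V_i\le V_{i-1}+u_i\le(3K+1)u_{i-1}+u_i\le3Ku_i.$$
So condition 1 fails. That is, $\omega_{a,i}>u_a$, and (4.3) gives $u_a\le2R$. This proves the claim.

Now consider the last stage at which the anchor moves. If there is no such stage, then $U=u_1\le128R$. If that stage is $i$, then $U\le u_{i+1}$, and the claim applies unless $L_i$ occurs. Hence
$$U\le128R+\sum_{i=1}^nu_{i+1}\mathbf 1_{L_i}.\tag{4.5}$$

*Step 2: the probability of an unlucky stage.* Let $\theta_i=\min\{\omega_{i,i},u_i\}$ if this number exceeds $u_{\alpha_{i-1}}$, and let $\theta_i=0$ otherwise. We claim that
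$$\mathbf{Pr}(L_i\mid\mathcal A_{i-1})\le256^{-(i+1-\alpha_{i-1})}+\frac{8\,\mathbf E(\theta_i\mid\mathcal A_{i-1})}{u_i}.\tag{4.6}$$
Condition on $\mathcal A_{i-1}$, and write $\alpha=\alpha_{i-1}$. If $\alpha=i$, the claim follows from Lemma 6. Suppose that $\alpha<i$.

For a trial $s$ of $B_i$, let $w_s=k\eta[t_i,s]$. This is $\mathcal F_{s-1}$-measurable and is at most $\omega_{i,i}$. By (4.4) and (2.2),
$$\mathbf{er}_s(g_{i-1})\le(3K+1)u_\alpha+w_s.\tag{4.7}$$
Call $s$ *quiet* if $w_s\le u_\alpha$, and *disturbed* if $u_\alpha<w_s\le u_i$. On $L_i$, every trial of $B_i$ is of one of these two kinds. So $g_{i-1}$ has at least $Kd/2$ disagreements on trials of one kind.

On the quiet trials, (4.7) shows that the conditional probabilities of disagreement sum to at most $4Ku_\alpha m_i=4Kd\cdot64^{\alpha-i}$. By (2.4), the probability of at least $Kd/2$ disagreements on them is at most
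$$\left(8e\cdot64^{\alpha-i}\right)^{Kd/2}\le e^{-(i-\alpha)K/2}\le256^{-(i+1-\alpha)}.$$
Here we used $8e/64<1/e$, $i-\alpha\ge1$ and $K\ge24>4\ln256$.

On a disturbed trial we have $u_\alpha<w_s\le\theta_i$, so (4.7) is at most $4K\theta_i$. The expected number of disagreements on disturbed trials is thus at most $4Km_i\,\mathbf E(\theta_i\mid\mathcal A_{i-1})$. Markov's inequality gives the second term of (4.6).

*Step 3: the disturbances have a small sum.* If $\theta_i>0$, then
$$u_{\alpha_{i-1}}<\theta_i\le u_{\alpha_i}.\tag{4.8}$$
The first inequality holds by definition. The second is clear when $\alpha_i=i+1$. When $\alpha_i\le i$, it follows from $\omega_{i,i}\le\omega_{\alpha_i,i}\le u_{\alpha_i}$.

The anchors are nondecreasing, so (4.8) shows that no interval $(u_{j-1},u_j]$ contains two of the nonzero $\theta_i$. If these numbers are listed in decreasing order, they therefore fall by a factor of at least 64 every two places. Each is at most $2R$, by (4.3). Hence
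$$\sum_i\theta_i\le2\cdot2R\cdot\frac{64}{63}\le5R.\tag{4.9}$$

*Step 4: summing.* Grouping the stages according to the value $a$ of $\alpha_{i-1}$, we have
$$\begin{aligned}
\sum_iu_{i+1}\,256^{-(i+1-\alpha_{i-1})}&=\sum_iu_{\alpha_{i-1}}\,4^{-(i+1-\alpha_{i-1})}\\
&\le\sum_{a\le\alpha_n}u_a\sum_{j\ge1}4^{-j}\ \le\ \frac{64}{63}\cdot\frac U3\ \le\ \frac U2.
\end{aligned}\tag{4.10}$$
Take expectations in (4.5), and use (4.6), (4.9) and (4.10). This gives
$$\mathbf EU\le128\,\mathbf ER+\tfrac12\mathbf EU+512\cdot5\,\mathbf ER.$$
Since $U$ is bounded, $\mathbf EU\le5376\,\mathbf ER$. □

The usual bounds in terms of drift rates follow, without any tuning.

**Corollary 8:** *Suppose that the adversary is noise-free, and let $\Delta_s=\mathbf E\,\mathrm{TV}(P_s,P_{s+1})$.*

*(a) If $\Delta_s\le\Delta$ for all $s$, the probability of a mistake on trial $t$ is $O(d/t+\sqrt{kd\Delta})$.*

*(b) If $\sum_{s<T}\Delta_s\le\Lambda$, the expected number of mistakes in $T$ trials is $O(d\ln(2+T/d)+\sqrt{kd\Lambda T})$.*

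**Proof:** By the triangle inequality, $\mathbf E\,\eta[t-m,t]\le\sum_{s=t-m}^{t-1}\Delta_s$. Use the window $m=\min\{t-1,M\}$ in Theorem 7. By taking limits, we may assume that $\Delta$ and $\Lambda$ are positive.

Part (a) is trivial unless $k\Delta\le1$. In that case take $M=\lceil\sqrt{d/(k\Delta)}\,\rceil$.

For (b), summing over the trials bounds the expected number of mistakes by
$$1+\sum_{t=2}^T\min\left\{1,\frac{Cd}{t-1}\right\}+\frac{CdT}M+CkM\Lambda.$$
The claim is trivial unless $k\Lambda\le T$. In that case take $M=\lceil\sqrt{dT/(k\Lambda)}\,\rceil$. □

## 5 Efficient tracking and other learning problems

We first consider computation. Suppose that $\mathcal H$ is properly PAC learnable. Helmbold and Long (1994), using a result of Pitt and Valiant (1988), give a randomized $(7d+1)$-minimizer for $\mathcal H$. It fails with probability at most $\delta$, and its running time is polynomial in the size of the sample, $d$ and $\ln(1/\delta)$.

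**Corollary 9:** *Let $\mathcal H$ be properly PAC learnable, for example the class of halfspaces. For each $\epsilon$, there is a tracking algorithm that uses polynomial time per trial and stores $O(d/\epsilon)$ examples. After $O(d/\epsilon)$ trials, its mistake probability is at most $\epsilon$ against every noise-free adversary with $\Delta_s\le c\epsilon^2/d^2$ for all $s$.*

**Proof:** Run Track on the last $\lceil2Cd/\epsilon\rceil$ examples with $k=7d+1$. Within block $B_i$, let each call to the minimizer fail with probability at most $1/(1024m_i)$.

The random bits of each call are independent of the examples. We add them to the filtration at the last trial of the prefix on which the call is made. The proof of Theorem 4 then applies outside the event that some call in the block fails, and this event has probability at most $1/1024$.

The proof of Lemma 6 used only $3/1024$ of the allowed probability $1/256$. So that lemma still holds, and with it Theorem 7. Now take the full window in (4.2). □

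Next we drop the assumption that the problem is given by a VC class. Let the label set be any countable set, and let $\mathcal P$ be any family of distributions on examples. In (2.1), replace $\inf_h\mathbf{er}_s(h)$ by $\inf_{P\in\mathcal P}\mathrm{TV}(P_s,P)$.

**Theorem 10:** *Let $d\ge1$ be an integer. Suppose that for all $m$, $\delta$ and $P\in\mathcal P$, a learning rule given $m$ independent examples from $P$ has error at most $c_0(d+\ln(1/\delta))/m$ with probability at least $1-\delta$. Then some tracking algorithm satisfies (4.2) with $k=1$ and with $C$ depending only on $c_0$.*

This applies, for example, to partial concept classes of VC-dimension $d$. Uniform convergence can fail for such classes, but Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023) give a rule with the required guarantee.

**Proof:** The proof of Theorem 7 uses Vote only through Lemma 6. So it is enough to find a replacement for Vote on a block of $m$ trials with the following property. With $u=d/m$, the probability that $\eta[1,m+1]\le u$ and the output has error above $3Ku$ on trial $m+1$ is at most $1/512$. We use random subsamples, following Kearns and Li (1993). Constants below may depend on $c_0$.

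Let $q=2^{13}d$. If $m<16q$, then $3Ku\ge1$ for large $K$, and any output will do. Otherwise, choose $J=8\cdot4^q$ independent random subsets of size $\lfloor m/4\rfloor$ from the first $\lfloor m/2\rfloor$ trials. Run the learning rule on each subset. Return the hypothesis with the fewest disagreements on the remaining trials.

We may assume that some $P^\circ\in\mathcal P$ is within $2u$ of $P_1$. As in Theorem 4, couple the examples to independent clean examples from $P^\circ$. On the event $\eta[1,m+1]\le u$, each of the following holds, except with the probability shown.

- At most $q$ trials are corrupted. By Markov's inequality, this fails with probability at most $3d/q\le2^{-11}$.
- If at most $q$ trials are corrupted, some subset avoids them all. Since $\lfloor m/2\rfloor-q\ge3m/8$, each subset does so with probability at least $3^{-q}$. So this fails with probability at most $e^{-8}$.
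- On the clean version of every subset, the rule has $P^\circ$-error $O(u)$. Taking $\delta=2^{-11}/J$, this fails with probability at most $2^{-11}$.
- On the remaining trials, all $J$ hypotheses satisfy $Y\le2\mu+z$ and $\mu\le2Y+2z$, in the notation of Lemma 1, where $z=\ln(2^{12}J)=O(d)$. This fails with probability at most $2^{-11}$.

These probabilities sum to less than $1/512$. When all four statements hold, one of the hypotheses has error $O(u)$ on every trial, and hence has $Y=O(d)$. The selected hypothesis then has $Y=O(d)$, and so $\mu=O(d)$. Its error is therefore $O(u)$ on at least one of the remaining trials. By (2.2), its error is also $O(u)$ on trial $m+1$. □

## 6 Limits on the tolerable amount of drift

Helmbold and Long showed that the rate $\epsilon^2/d$ cannot be improved for halfspaces and hyperrectangles. We now show that Theorem 7 with $k=1$ is optimal for every profile of change. The construction adapts the stationary lower bound of Ehrenfeucht, Haussler, Kearns and Valiant (1989).

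**Theorem 11:** *Let $\mathcal H$ have VC-dimension $d\ge2$, let $t\ge2$, and let $\phi:\{1,\dots,t-1\}\to[0,\infty)$ be nondecreasing. Put*
$$r=\min\Big\{1,\ \min_{1\le m<t}\big(d/m+\phi(m)\big)\Big\}.$$
*For every algorithm, there are a fixed distribution and a fixed sequence of targets in $\mathcal H$ such that $\eta[t-m,t]\le\phi(m)$ for all $m$, and the probability of a mistake on trial $t$ is at least $r/32$.*

**Proof:** Take a shattered set of $d$ points. Give $d-1$ of them, the *light* points, probability $r/(8(d-1))$ each. Put the remaining probability on the last point, which every target will label 0.

Let $m_0=\min\{t-1,\lfloor2d/r\rfloor\}$. Before trial $t-m_0$, the target labels all light points 0. From that trial on, the target is a single concept whose labels on the light points are chosen uniformly at random.

For $m\le m_0$, we have $\eta[t-m,t]=0$. For $m_0<m<t$, we have $d/m<r/2$, so $\phi(m)>r/2$, while $\eta[t-m,t]\le r/8$. Thus the profile is respected.

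The point $x_t$ is light with probability $r/8$. Given this, it appeared in the preceding $m_0$ trials with probability at most $m_0r/(8(d-1))\le1/2$. If it did not appear, its label is a fair coin independent of everything the algorithm has seen. The mistake probability is therefore at least $r/32$ on average over the target, and hence for some fixed target. □

One might try to strengthen Theorem 7 in two ways. The first is to replace the largest change in the window by the average change. The second is to make the coefficient of the noise term equal to 1, at the usual agnostic price $\sqrt{d/m}$. Neither is possible.

**Theorem 12:** *Let $\mathcal H$ have at least two members and finite VC-dimension $d$, and let $C$ be any constant. No algorithm guarantees, for all $t$ and all adversaries, either of the following bounds on its probability of a mistake on trial $t$:*

*(a) for noise-free adversaries,*
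$$C\min_m\Big(\frac dm+\frac1m\sum_{s=t-m}^{t-1}\mathrm{TV}(P_s,P_t)\Big);$$

*(b) for general adversaries,*
$$\inf_{h\in\mathcal H}\mathbf{er}_t(h)+C\min_m\Big(\sqrt{\frac dm}+\max_{t-m\le s\le t}\mathrm{TV}(P_s,P_t)\Big).$$

**Proof:** Put all the probability on a point where two members of $\mathcal H$ differ. Choose $b$ large in terms of $C$ and $d$, and then choose $t$ much larger.

For (a), let the label be 0 before trial $t-b$, and 1 on trials $t-b,\dots,t-1$. If the label on trial $t$ is 1, the bound is at most $Cd/b$. If it is 0, the bound is at most $C(d+b)/(t-1)$. Both are less than $1/2$. But the algorithm sees the same data in the two cases, so its two mistake probabilities sum to 1.

For (b), consider two environments. In the first, the label is 1 with probability $3/4$ on every trial. In the second, this probability drops to $1/4$ from trial $t-b$ on. If $C\sqrt{d/b}\le1/4$, the bound forces the algorithm to predict 0 with probability at least $1/2$ in the second environment.

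Each history is at least $3^{-b}$ times as likely in the first environment as in the second. So in the first, the algorithm predicts 0 with probability at least $3^{-b}/2$. Its error then exceeds the optimum by at least $3^{-b}/4$. This is more than $C\sqrt{d/(t-1)}$ when $t$ is large. □

## 7 Conclusions

We have shown that a tracker loses only a constant factor by not knowing how the world changes. This holds even when the distribution drifts, the adversary is adaptive, and the window used for comparison is chosen in hindsight. Minimizing disagreements is a sufficient tool for the purpose, provided that its past outputs are allowed to vote.

Our results do not close the computational gap in the paper of Helmbold and Long. Corollary 9 removes the logarithm from their efficient algorithm, but the tolerable drift is still a factor of $d$ below the information-theoretic limit.

Several other questions remain. Track uses the value of $d$ in its alarm threshold, and we do not know whether (4.2) can be achieved from the minimizer alone. Our coupling needs total variation distance, and it would be useful to replace it by a discrepancy defined by $\mathcal H$, such as that of Mohri and Muñoz Medina (2012). Finally, we have not tried to optimize constants, and we do not know the least possible coefficient of the noise term in Theorem 7.
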